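# A Short Proof of Convergence for Decentralized Local SGD over Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Decentralized Local SGD, in which $n$ workers minimize a common smooth and strongly convex function from noisy gradients and average with their neighbors at selected times. Qin, Etesami and Uribe (2020) bounded the error after $T$ iterations for an arbitrary communication schedule. We derive their theorem from a single one-step inequality, without ever bounding the consensus error. The potential is the optimality gap plus a multiple of the workers' variance, and the multiplier is chosen backward in time so that it vanishes at the last iteration. The argument also gives a stronger statement. The constant in the network term drops from $9$ to $4$, and the step size may be chosen independently of $T$, with an offset that is linear in the condition number.

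## 1 Introduction

Stochastic Gradient Descent (SGD) minimizes a function $F$ through the iteration $x^{t+1}=x^t-\eta_t g^t$, where $g^t$ is a noisy estimate of $\nabla F(x^t)$. With $n$ workers, averaging at every step divides the noise variance by $n$, but it costs one communication round per iteration. Local SGD saves rounds by averaging only occasionally. Decentralized Local SGD also removes the server, so that each worker averages only with its neighbors in a graph.

Qin et al. (2020) proved a last-iterate bound for this method that holds for every communication schedule and allows the noise to grow with the gradient. From it they deduced that the error $O(1/(nT))$ can be reached with a number of rounds that does not depend on $T$. This paper gives a simpler proof of that bound.

### 1.1 Related Work

The closest proofs are those of Qin et al. (2020) and, for exact averaging, Spiridonoff et al. (2020). Both follow the same plan. They derive one recursion for the optimality gap and another for the consensus error. They solve the second by estimating products of contraction factors, and insert the solution into the first. The result involves the gradient norms at all earlier times, which must then be regrouped and absorbed. Spiridonoff et al. (2021) give a variant for exact averaging whose step size still depends on $T$ when the noise grows with the gradient.

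We keep two devices from the 2020 papers. One is the polarization identity that produces a negative multiple of the squared local gradients, which Spiridonoff et al. trace to Haddadpour et al. (2019). The other is telescoping with weights $(t+\beta)^2$. The schedules and the counting in Sections 3.1 and 3.2 also come from those two papers.

Adding a consensus term to a Lyapunov function is standard; see, for example, Pu et al. (2022). Vogels et al. (2022) use a potential of this kind for identical data and a static graph, and interpret their bound through an effective number of neighbors. Alghunaim (2026) uses a time-varying norm on the disagreement to give a one-step analysis of gradient tracking. The fact that gradient steps on a common convex function draw the workers together is used by Woodworth et al. (2020), among others. What we have not found in earlier work is the inequality of Lemma 1, with its explicit change of weight, and its use backward from a terminal weight of zero.

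Our bound does not dominate all others. Koloskova et al. (2020) allow heterogeneous data, and Takezawa et al. (2026) exploit the whole spectrum of the mixing matrix. Their strongly convex guarantees concern weighted time averages under a tuned constant step size, and they do not contain the theorem considered here.

### 1.2 Contributions and Organization

We prove Theorem 1 of Qin et al. (2020) under a weaker hypothesis and with a smaller constant, using one lemma where the original proof uses five. We need no bound on the consensus error and no estimate for products of step-size factors. Each gradient term is absorbed in the step that creates it, and the network enters only through a deterministic sequence of numbers in $[0,1]$.

Section 2 fixes the setting. Section 3 proves the theorem and recovers its two consequences, and Section 4 concludes. The lemma is proved in Section 5.

**Notation:** Vector norms are Euclidean. For $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, the mean and variance of the columns are
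$$
\bar x=\frac1n\sum_i x_i,\qquad V(X)=\frac1n\sum_i\|x_i-\bar x\|^2=\frac1n\sum_i\|x_i\|^2-\|\bar x\|^2 .
$$
The all-ones vector is $\mathbf 1$. Empty sums equal $0$, and $0^0=1$.

## 2 Problem Formulation

We work under the two assumptions of Qin et al. (2020).

**Assumption 1.** The function $F:\mathbb R^d\to\mathbb R$ is differentiable, and there are constants $0<\mu\le L$ such that, for all $x,y$,
$$
\frac\mu2\|y-x\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\frac L2\|y-x\|^2 .
$$

**Assumption 2.** At its current point $x_i$, worker $i$ receives $g_i=\nabla F(x_i)+\epsilon_i$. Conditionally on the past, the vectors $\epsilon_1,\dots,\epsilon_n$ are independent, have mean zero, and satisfy $\mathbb E\|\epsilon_i\|^2\le c\|\nabla F(x_i)\|^2+\sigma^2$ for constants $c,\sigma^2\ge0$.

Write $\kappa=L/\mu$ and $F^*=\min F$. We use the following textbook consequences of Assumption 1 (Nesterov, 2004, Section 2.1):
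$$
\|\nabla F(x)\|^2\ge2\mu\,(F(x)-F^*),\tag{1}
$$
$$
\mu\|x-y\|^2\le\langle\nabla F(x)-\nabla F(y),x-y\rangle\le L\|x-y\|^2,\tag{2}
$$
$$
\|\nabla F(x)-\nabla F(y)\|^2\le L\,\langle\nabla F(x)-\nabla F(y),x-y\rangle.\tag{3}
$$

**Algorithm 1 (Decentralized Local SGD).** All columns of $X^0$ equal a given point $x^0$. With $G(X)=[g_1,\dots,g_n]$, the workers iterate
$$
X^{t+1}=\big(X^t-\eta_tG(X^t)\big)W_t,\qquad t=0,\dots,T-1 .
$$

Here $(W_t)$ is any deterministic sequence of symmetric doubly stochastic matrices. We write $\rho_t=\|W_t-\frac1n\mathbf 1\mathbf 1^\top\|_2\in[0,1]$ for the second largest eigenvalue modulus of $W_t$. In Qin et al. (2020), $W_t$ is a fixed matrix $W$ at communication steps, where $\rho_t=\rho$, and is the identity otherwise, where $\rho_t=1$.

## 3 Main Results: Convergence and Communication Complexity

Denote the optimality gap and the quantity that records the schedule by
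$$
\xi^t=\mathbb E[F(\bar x^t)]-F^*,\qquad S_t=\sum_{k=0}^{t-1}\prod_{i=k}^{t-1}\rho_i^2 .
$$

**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 with $\eta_t=2/(\mu(t+\beta))$, where $\beta>0$ satisfies*
$$
\beta\ge2\kappa\Big(1+c\,\min\Big\{1,\ \frac1n+2\kappa\ln\Big(1+\frac T\beta\Big)\Big\}\Big).\tag{4}
$$
*Then*
$$
\xi^T\le\frac{\beta^2\xi^0}{T^2}+\frac{2L\sigma^2}{n\mu^2T}+\frac{4L^2\sigma^2}{\mu^3T^2}\sum_{t=0}^{T-1}\frac{S_t}{t+\beta}.\tag{5}
$$

Theorem 1 of Qin et al. (2020) is the bound (5) with $9$ in place of $4$, under the hypothesis
$$
\beta\ge\max\Big\{9\kappa^2c\ln\Big(1+\frac T{2\kappa^2}\Big)+2\kappa\Big(1+\frac cn\Big),\ 2\kappa^2\Big\}.
$$
This hypothesis implies (4). Indeed, the right side of (4) is at most $2\kappa(1+c/n)+4\kappa^2c\ln(1+T/\beta)$, and $T/\beta\le T/(2\kappa^2)$. Their theorem therefore follows for its entire range of parameters. Condition (4) also holds, for all $T$ at once, whenever $\beta\ge2\kappa(1+c)$.

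The proof uses the family of potentials
$$
\Phi_\theta(X)=F(\bar x)-F^*+\frac{\theta L}2V(X),\qquad\theta\in[0,1].
$$
Multiplying by $W_t$ preserves the mean $\bar x$, and $XW_t-\bar x\mathbf 1^\top=(X-\bar x\mathbf 1^\top)(W_t-\frac1n\mathbf 1\mathbf 1^\top)$. Hence $V(XW_t)\le\rho_t^2V(X)$, and so
$$
\Phi_\lambda(XW_t)\le\Phi_{\rho_t^2\lambda}(X).\tag{6}
$$
Thus communication amounts to a change of weight. The next lemma, proved in Section 5, says that a gradient step obeys the usual SGD inequality up to another change of weight.

**Lemma 1.** *Let $\theta\in[0,1]$ and $p=\theta+(1-\theta)/n$, and let $\eta>0$ satisfy $\eta L(1+cp)\le1$. Under Assumptions 1 and 2, for every fixed $X$,*
$$
\mathbb E\,\Phi_\theta\big(X-\eta G(X)\big)\le(1-\mu\eta)\,\Phi_{\theta+(1-\theta)\eta L}(X)+\frac{L\eta^2}2\,p\,\sigma^2 .
$$

**Proof of Theorem 1.** Set $\lambda_T=0$ and, for $t=T-1,\dots,0$, define the weights dictated by (6) and Lemma 1:
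$$
\theta_t=\rho_t^2\lambda_{t+1},\qquad\lambda_t=\theta_t+(1-\theta_t)\eta_tL,\qquad p_t=\theta_t+\frac{1-\theta_t}n .
$$
Since $\eta_tL=2\kappa/(t+\beta)\le1$, all these numbers lie in $[0,1]$. From $\theta_{T-1}=0$ and $\theta_k\le\rho_k^2(\theta_{k+1}+\eta_{k+1}L)$ we get
$$
\theta_k\le\sum_{t=k+1}^{T-1}\frac{2\kappa}{t+\beta}\prod_{i=k}^{t-1}\rho_i^2\le2\kappa\ln\Big(1+\frac T\beta\Big).\tag{7}
$$
As $p_t\le\min\{1,\frac1n+\theta_t\}$, condition (4) gives $\eta_tL(1+cp_t)\le1$ for every $t$.

Let $\Psi_t=\mathbb E\,\Phi_{\lambda_t}(X^t)\ge0$. Then $\Psi_0=\xi^0$ because $V(X^0)=0$, and $\Psi_T=\xi^T$ because $\lambda_T=0$. Applying (6), and then Lemma 1 conditionally on the past, yields
$$
\Psi_{t+1}\le\Big(1-\frac2{t+\beta}\Big)\Psi_t+\frac{2L\sigma^2}{\mu^2(t+\beta)^2}\,p_t .
$$
Multiply by $(t+\beta)^2$, use $(t+\beta)(t+\beta-2)\le(t+\beta-1)^2$, and telescope:
$$
(T+\beta-1)^2\,\xi^T\le(\beta-1)^2\,\xi^0+\frac{2L\sigma^2}{\mu^2}\sum_{k=0}^{T-1}p_k.\tag{8}
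$$
By the first inequality in (7), $\sum_kp_k\le T/n+2\kappa\sum_tS_t/(t+\beta)$. Since $\beta\ge2$, this proves (5). $\square$

For minibatch SGD with batch size $b_k$ at step $k$, the usual argument gives (8) with $1/b_k$ in place of $p_k$. The schedule therefore acts on the bound through an effective batch size $1/p_k\in[1,n]$.

### 3.1 Fixed-Length Intervals

From now on, fix a matrix $W$ with $\rho<1$ and times $0=\tau_0\le\tau_1\le\dots\le\tau_R=T$, and put $H_l=\tau_{l+1}-\tau_l$. Take $W_t=W$ if $t+1\in\{\tau_1,\dots,\tau_R\}$, and $W_t=I$ otherwise. Requiring $\tau_R=T$ costs nothing, because a final round does not change $\bar x^T$.

Suppose $\tau_j\le t<\tau_{j+1}$ and $H_0,\dots,H_j\ge1$. For $k\le t$ with $\tau_l\le k<\tau_{l+1}$, the product $\prod_{i=k}^{t-1}\rho_i^2$ equals $\rho^{2(j-l)}$. Summing over $k=0,\dots,t$ gives
$$
1+S_t\le\sum_{l=0}^jH_l\,\rho^{2(j-l)}\le\frac{\max_{l\le j}H_l}{1-\rho^2}.\tag{9}
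$$

This indexing follows the pseudocode of Qin et al. Their matrix form communicates one step later, which replaces $S_t$ by at most $1+S_{t-1}$. The right side of (9) then still bounds $S_t$, so the two results below hold under either convention.

Inserting (9) into (5), and using $S_0=0$ and $\sum_{t=1}^{T-1}1/(t+\beta)\le\ln(1+T/\beta)$, gives a sharper form of their Corollary 1.

**Corollary 1.** *In the setting of Theorem 1, if $1\le H_l\le H$ for all $l$, then*
$$
\xi^T\le\frac{\beta^2\xi^0}{T^2}+\frac{2L\sigma^2}{n\mu^2T}+\frac{4L^2\sigma^2H}{(1-\rho^2)\mu^3T^2}\ln\Big(1+\frac T\beta\Big).
$$

### 3.2 Varying Intervals

Intervals of linearly growing length remove the logarithm. The next statement is Theorem 2 of Qin et al., with $64$ in place of $144$.

**Theorem 2.** *In the setting of Theorem 1, let $1\le R\le\sqrt{2T}$, $a=\lceil2T/R^2\rceil$, and $\tau_j=\min\{aj(j+1)/2,\,T\}$. Then*
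$$
\xi^T\le\frac{\beta^2\xi^0}{T^2}+\frac{2L\sigma^2}{n\mu^2T}+\frac{64L^2\sigma^2}{(1-\rho^2)\mu^3TR}.
$$

**Proof.** We have $\tau_R=T$ and $H_j\le a(j+1)$, and empty intervals can occur only at the end. Split $\sum_tS_t/(t+\beta)$ over the nonempty intervals $[\tau_j,\tau_{j+1})$. The first contributes at most $a$, because $S_t\le t$. By (9), an interval with $j\ge1$ contributes at most
$$
\frac{a^2(j+1)^2}{(1-\rho^2)\,\tau_j}=\frac{2a(j+1)}{(1-\rho^2)\,j}\le\frac{4a}{1-\rho^2}.
$$
Since $2T/R^2\ge1$, we have $a\le4T/R^2$. The whole sum is thus at most $16T/((1-\rho^2)R)$, and (5) gives the claim. $\square$

In particular, when $\kappa n/(1-\rho^2)\le R\le\sqrt{2T}$, both noise terms are $O(L\sigma^2/(n\mu^2T))$. With $\beta=2\kappa(1+c)$, the remaining term is $4\kappa^2(1+c)^2\xi^0/T^2$.

## 4 Conclusion

The last-iterate bound for Decentralized Local SGD follows from the ordinary SGD recursion, once the workers' variance is added to the optimality gap with a suitable weight. The variance is zero at the start and its weight is zero at the end, so it never has to be bounded. The argument relies on all workers sharing one objective. We do not know whether an equally short proof exists for heterogeneous objectives.

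## 5 Auxiliary Results and Proofs

**Proof of Lemma 1.** Write $\xi=F(\bar x)-F^*$, $V=V(X)$, $u=\nabla F(\bar x)$ and $h_i=\nabla F(x_i)$, and set
$$
Q=\frac1n\sum_i\|h_i\|^2,\qquad A=\frac1n\sum_i\langle h_i,x_i-\bar x\rangle=\frac1n\sum_i\langle h_i-u,x_i-\bar x\rangle .
$$
The two expressions for $A$ agree because $\sum_i(x_i-\bar x)=0$. By (2), we have $\mu V\le A\le LV$. Polarization, together with (1) and (3), gives
$$
2\langle u,\bar h\rangle=\|u\|^2+Q-\frac1n\sum_i\|h_i-u\|^2\ge2\mu\xi+Q-LA.\tag{10}
$$
The vectors $h_i-\mu x_i$ have variance $Q-\|\bar h\|^2-2\mu A+\mu^2V\ge0$. Since $\mu V\le A$, it follows that $\|\bar h\|^2\le Q-\mu A$. Assumption 2 therefore gives
$$
\mathbb E\|\bar g\|^2\le Q-\mu A+\frac{cQ+\sigma^2}n,\qquad\frac1n\sum_i\mathbb E\|g_i\|^2\le Q+cQ+\sigma^2.\tag{11}
$$

Now bound $F(\bar x-\eta\bar g)$ from above by Assumption 1, expand the square in $V(X-\eta G)$, and take expectations:
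$$
\mathbb E\,\Phi_\theta(X-\eta G)\le\xi-\eta\langle u,\bar h\rangle+\frac{\theta L}2(V-2\eta A)+\frac{L\eta^2}2\,\mathbb E\Big[(1-\theta)\|\bar g\|^2+\frac\theta n\sum_i\|g_i\|^2\Big].
$$
By (10) and (11), the right side is at most
$$
(1-\mu\eta)\,\xi+\frac L2\Big[\theta(V-\eta A)+(1-\theta)(1-\mu\eta)\,\eta A\Big]-\frac\eta2\big(1-\eta L(1+cp)\big)Q+\frac{L\eta^2}2\,p\,\sigma^2 .
$$
The condition on $\eta$ makes the term in $Q$ nonpositive and ensures $1-\mu\eta\ge0$. In the square bracket, use $A\ge\mu V$ for the first summand and $A\le LV$ for the second. The bracket is then at most $(1-\mu\eta)\big(\theta+(1-\theta)\eta L\big)V$, which proves the lemma. $\square$
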